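# Bandit Multiclass Classification with Many Classes: The Exponent √(d log K log(1/γ))

Claude

*Autonomous unpublished manuscript*

## 1 A Mistake Lower Bound for Time-Bounded Algorithms

This section proves a mistake lower bound for every bandit classifier with limited running time. The notes [1] propose to trade mistakes against computation, and we ask how small the two can be made together. With $K$ classes, dimension $d$ and margin $\gamma$, the relevant quantity is

$$E=\sqrt{d\,\log K\,\log(1/\gamma)}.$$

Logarithms are in base 2. When there are many classes and the margin is small (Assumption 2), we determine the best exponent up to a factor $\log E$.

- Mistakes and time per round can both be $2^{O(E)}$, up to a factor polylogarithmic in the horizon (Theorem 7).
- If Learning with Errors (LWE) is exponentially hard, one of them must be $2^{\Omega(E/\log E)}$ over long horizons (Theorem 1).

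In the same regime, Section 3 proves an unconditional $2^{\Omega(E)}$ statistical query bound for learning polytopes. This matches the exponent of Patel and Vempala [4] up to a constant factor. Section 4 treats algorithms with polynomially many mistakes, under a different hardness assumption.

In round $t\le T$ the learner sees $x_t\in\mathbb R^d$, predicts $\tilde y_t\in[K]$, and is told only whether $\tilde y_t=y_t$. It knows $d,K,\gamma,T$ and may be randomized.

**Assumption 1** (separable with a margin)**.** *We have $\|x_t\|_2\le1$ and $\gamma\in(0,1]$. There are $w_1,\dots,w_K$ with $\|w_i\|_2\le 1$ such that $\langle w_{y_t}-w_i,x_t\rangle\ge\gamma$ for all $t$ and all $i\ne y_t$.*

**Assumption 2** (many classes)**.** *We have $d\ge16$ and $d^{80}\le 1/\gamma\le K\le(1/\gamma)^d$, and $E$ exceeds a sufficiently large absolute constant.*

The constant 80 is not optimized. Under Assumption 2, $\log K\le E\le d\log(1/\gamma)$.

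For $n\ge2$, let $q$ be the smallest prime above $n^2$. Let $\chi$ be a centered Gaussian of standard deviation $q/n$, rounded to an integer and conditioned to lie in $[-q/8,q/8]$.

**Assumption 3** (exponential hardness of LWE [9])**.** *There is $c_0>0$ such that the following holds for all large $n$. Let $s\in\mathbb Z_q^n$ be uniform. No randomized, non-uniform algorithm running in time $2^{c_0n}$ distinguishes, with advantage more than $1/4$, independent samples $(a,\langle a,s\rangle+\xi)$ from independent uniform elements of $\mathbb Z_q^{n+1}$. Here $a\in\mathbb Z_q^n$ is uniform and $\xi\sim\chi$.*

**Theorem 1.** *Under Assumption 3 there is $c_1>0$ such that the following holds whenever $d,K,\gamma$ satisfy Assumption 2 and $T\ge1024$. Every learner that uses time at most $2^{c_1E/\log E}$ per round makes at least*
$$\tfrac1{80}\min\left\{\sqrt T,\ 2^{c_1E/\log E}\right\}$$
*mistakes in expectation on some sequence satisfying Assumption 1.*

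We first show that it is enough to hide whether an example belongs to class 1. We then build a classifier that hides this behind an LWE secret of $\Omega(E)$ bits.

**Definition 2** (hidden family)**.** *Let $s$ be a random key, and let each $\mathcal D_s$ be a distribution on labeled examples whose support satisfies Assumption 1. For an example $(x,y)$ write $\beta=\mathbf 1[y\ne1]$. The family is $(T,\tau)$-hidden if there is a distribution $\mathcal U$ such that no time-$\tau$ algorithm distinguishes the following with advantage more than $1/4$:*

- *(real) $T$ independent pairs $(x,\beta)$ from $\mathcal D_s$, for one random $s$;*
- *(ideal) $T$ independent pairs with $x\sim\mathcal U$ and $\beta$ an independent fair bit.*

**Algorithm 1: Adversary that makes the other classes rare**

1. Draw the key $s$, and draw $T$ examples from $\mathcal D_s$.
2. Keep every example of class 1. Keep each other example independently with probability $\epsilon=T^{-1/2}$.
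3. Present the kept examples in order. Fill any remaining rounds with a fixed example from the support of $\mathcal D_s$.

**Lemma 3.** *Let $T\ge1024$ be a power of 4, and let the family be $(T,\tau)$-hidden. Suppose that Line 2 and $T$ rounds of the learner, with bookkeeping, take time at most $\tau$. Then the learner makes at least $\sqrt T/40$ mistakes in expectation against Algorithm 1.*

*Proof.* Let $J=\lfloor\sqrt T/10\rfloor$. Given $T$ pairs $(x,\beta)$, thin them as in Line 2 and run the learner on the kept ones. Report "correct" exactly when $\tilde y=1$ and $\beta=0$. If the learner exceeds its time limit, predict 1 on its behalf. Call a prediction $\tilde y\neq1$ a *probe*. Accept if both of the following hold:

1. None of the first $J$ probes falls on an example with $\beta=1$.
2. At least $J$ kept examples have $\beta=1$.

In the ideal case the kept pairs are a prefix of an i.i.d. sequence in which $\beta$ is independent of $x$ and equals 1 with probability $\epsilon/(1+\epsilon)$. The learner decides whether to probe before it learns anything about the current $\beta$. So the first condition fails with probability at most $J\epsilon\le0.1$.

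The number of kept examples with $\beta=1$ is binomial with mean $\sqrt T/2$. By Chebyshev's inequality, the second condition fails with probability at most $(\sqrt T/2)/(0.4\sqrt T)^2\le0.1$. Thus we accept with probability at least $0.8$ in the ideal case, and at least $1/2$ in the real case.

Now consider an accepting run in the real case. The simulated feedback can be false only when a probe falls on an example with $\beta=1$. If there are at least $J$ probes, the feedback is true up to the $J$-th probe, and these $J$ probes are mistakes. If there are fewer, the feedback is true throughout, and every kept example with $\beta=1$ is misclassified as class 1.

In both cases the true interaction with the same coins has at least $J$ mistakes. The expectation is therefore at least $J/2\ge\sqrt T/40$. □

The next lemma is the main construction. It represents a modular inner product of length $h\cdot p\cdot g$ by a multiclass linear classifier. Up to factors of $\log q$, it uses $d\approx hp^2$, $\log K\approx hg$ and $\log(1/\gamma)\approx g$. The product of these three costs is the square of the length, which is the source of $E$.

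**Lemma 4.** *Let $h,p,g\ge1$ and $q\ge5$ be integers with $hpg\le q$, and put $R=q^{4g}$. There is a map $\phi$ from $\mathbb Z_q^{hpg}$ to rational points in the unit ball of $\mathbb R^{h(p+1)^2}$, computable in time $\mathrm{poly}(h,p,g,\log q)$, with one coordinate always equal to $1/R$, such that the following holds.*

*For every $\sigma\in\mathbb Z_q^{hpg}$ and $A\subseteq\mathbb Z_q$, there are at most $R^h$ vectors $v_m$ of norm at most 1 such that, for every $u$:*

- *if $\langle\sigma,u\rangle\notin A$, then $\langle v_m,\phi(u)\rangle\le-R^{-5}$ for all $m$;*
- *if $\langle\sigma,u\rangle\in A$, then $\langle v_m,\phi(u)\rangle\ge R^{-5}$ for one $m$, and $\langle v_m,\phi(u)\rangle\le-R^{-5}$ for all others.*

*Proof.* Identify $\mathbb Z_q$ with $\{0,\dots,q-1\}$. Index coordinates by a block $j\in[h]$, a position $i\in[p]$ and a digit $l\in\{0,\dots,g-1\}$.

*Packing $g$ digits into one number.* Let $\Lambda=q^4$, so that $R=\Lambda^g$. Define
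$$S_{ji}=\sum_l\sigma_{jil}\Lambda^{l},\qquad U_{ji}=\sum_l u_{jil}\Lambda^{-l},\qquad z_j=\sum_{i=1}^pS_{ji}U_{ji}.$$
Since $(q-1)\sum_{l\ge0}\Lambda^{-l}\le q$, we have $U_{ji}\le q$ and $S_{ji}\le q\Lambda^{g-1}$. Hence $0\le z_j\le q^3\Lambda^{g-1}<R$.

Expand $z_j$ into the terms $\sigma_{jil}u_{jil'}\Lambda^{l-l'}$. Let $m^*_j$ be the sum of the terms with $l\ge l'$, and let $\eta_j$ be the sum of the rest. Then $m_j^*$ is an integer in $[0,R)$. The terms with $l>l'$ are multiples of $q$, so
$$\sum_j m^*_j\equiv\langle\sigma,u\rangle\pmod q.$$
Also $0\le\eta_j\le pg\cdot q\cdot q/\Lambda=pg/q^2$. Therefore
$$\|z-m^*\|_2\le\sum_j\eta_j\le\frac1q\le\frac14.$$

*One vector for each list of block values.* For $m\in\{0,\dots,R-1\}^h$ put
$$f_m(u)=\tfrac14-\sum_{j=1}^h(z_j-m_j)^2.$$
Then $f_{m^*}(u)\ge3/16$. If $m\ne m^*$, then $\|z-m\|_2\ge3/4$, so $f_m(u)\le-5/16$. We keep those $m$ for which $\sum_jm_j\bmod q$ lies in $A$. Thus $m^*$ is kept exactly when $\langle\sigma,u\rangle\in A$.

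*Linearizing each block.* Let $\bar U_j=(U_{j1},\dots,U_{jp},1)$ and $\bar S_j=(S_{j1},\dots,S_{jp},-m_j)$. Then
$$(z_j-m_j)^2=\langle\bar S_j\otimes\bar S_j,\ \bar U_j\otimes\bar U_j\rangle.$$
Set $\phi(u)=R^{-1}(\bar U_j\otimes\bar U_j)_{j\in[h]}$. This map does not depend on $\sigma$ or $A$, and it has a coordinate equal to $1/R$. Its norm is at most $h(pq^2+1)/R\le2q^3/R\le1$.

Using the constant coordinate for the term $1/4$, we can write $f_m(u)=\langle\tilde v_m,R\,\phi(u)\rangle$, where
$$\|\tilde v_m\|_2\le\tfrac14+h(p+1)R^2\le\tfrac14+2qR^2\le R^3.$$
Take $v_m=\tilde v_m/R^3$. Then $\langle v_m,\phi(u)\rangle=f_m(u)/R^4$, and $|f_m(u)|\ge3/16\ge1/R$. □

**Lemma 5.** *Under Assumption 2, let $n=\lfloor E/(2000\log E)\rfloor$ and let $q$ be the smallest prime above $n^2$. Then $q\ge E$, and there are integers $h,p,g\geq1$ such that, with $R=q^{4g}$,*
$$n+1\le hpg\le q,\qquad h(p+1)^2\le d,\qquad R^h\le K-1,\qquad R^{-5}\ge\gamma.$$

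*Proof.* Write $B=\log(1/\gamma)$ and $L=\log K$, so that $B\le L\le dB$. Since $E\le dB\le2^{B/80}B$, a large $E$ forces a large $B$, and then $E^2\le2^{B/20}$. For large $E$ we also have $E\le n^2<q\le2n^2\le E^2$. Choose
$$g=\left\lfloor\frac{B}{20\log q}\right\rfloor,\qquad h=\left\lceil\frac L{16B}\right\rceil,\qquad p=\left\lfloor\sqrt{\frac d{4h}}\right\rfloor.$$

From $\log q\le B/20$ we get $g\ge1$, and hence $g\ge B/(80\log E)$. We have $h\le L/B$ and $h\le\lceil d/16\rceil\le d/8$. So $p\ge1$, and hence $p\ge\frac14\sqrt{d/h}$. It follows that
$$hpg\ \ge\ \frac{\sqrt{dL/B}}{16}\cdot\frac B{80\log E}=\frac E{1280\log E}\ \ge\ n+1.$$
In the other direction, $hpg\le\sqrt{dh}\,B\le E\le q$.

Finally, $h(p+1)^2\le4hp^2\le d$, $R^5=q^{20g}\le2^B$, and $R^h\le2^{Bh/5}\le K^{1/5}\le K-1$. □

*Proof of Theorem 1.* Take the parameters of Lemma 5. For a key $s\in\mathbb Z_q^n$, draw a uniform $a$, a noise $\xi\sim\chi$ and a fair bit $\beta$. Put
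$$u=\big(a,\ \langle a,s\rangle+\xi+\beta\lfloor q/2\rfloor\big),\qquad\sigma=(-s,1),$$
and pad both with zeros to length $hpg$. Let $A$ be the set of residues within $q/8$ of $\lfloor q/2\rfloor$. Then $\langle\sigma,u\rangle\in A$ exactly when $\beta=1$.

Let $x=\phi(u)$, padded with zeros to dimension $d$. Give class 1 the weight vector $0$, and give each $v_m$ of Lemma 4 a class of its own. Give each remaining class the weight $-1$ on the constant coordinate, so that it scores $-1/R$. Label $x$ by its highest score.

By Lemmas 4 and 5, this defines a distribution $\mathcal D_s$ that satisfies Assumption 1. Its label differs from 1 exactly when $\beta=1$.

A pair $(x,\beta)$ can be produced from an LWE sample in time $\mathrm{poly}(E)$ without knowing $s$. If the LWE sample is replaced by a uniform one, then $x$ is independent of $\beta$.

Let $T_0$ be the largest power of 4 not exceeding $\min\{T,2^{2c_1E/\log E}\}$. Producing $T_0$ pairs and running the test of Lemma 3 takes time $2^{3c_1E/\log E}\mathrm{poly}(E)$. This is below $2^{c_0n}$ when $c_1$ is small enough. Lemma 3 now gives $\sqrt{T_0}/40$ expected mistakes in the first $T_0$ rounds. The adversary is oblivious, so some fixed sequence attains this bound. □

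**Discussion.** Kakade, Shalev-Shwartz and Tewari [2] achieve $O(K^2d\log(d/\gamma))$ mistakes with unlimited time, so the obstacle here is computational. The $\sqrt T$ bounds in [1] and [3] apply to learners that ignore their wrong predictions. Theorem 1 restricts only the running time. It also shows that strong separability, under which [3] gives an efficient algorithm, is fragile: in our instance every class except one is cut off by a single hyperplane.

Klivans and Sherstov [5] first wrote lattice decryption as an intersection of degree-two threshold functions, and Tiegel [7] developed the idea further. Their quadratic constructions correspond to one block without packing, and they give exponents of about $\sqrt d$. Using one halfspace per local pattern appears in Daniely and Vardi [8]. Our packing is Kronecker substitution, and it is close in spirit to the exchange of dimension for modulus in [10]. The rare-class argument of Lemma 3 resembles the lower bounds for apple tasting [11]. What Lemma 4 adds is a way to use dimension, classes and precision together so that their contributions multiply.

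## 2 Biased Winnow: Trading Error with the Number of Polytopes

Biased Halving [1] works with all $K$ weight vectors at once, in dimension $Kd$. Its exponent therefore grows like $\sqrt K$. We work in dimension $d$ and let all boundaries of a class share one weighted volume.

We first round each coordinate of $x_t$ toward zero, to a multiple of a power of two in $[\gamma/(16d),\gamma/(8d)]$. The rounded points have norm at most 1 and margin at least $3\gamma/4$.

Let $\Omega=[-3,3]^d$, let $\mu$ be the uniform probability measure on $\Omega$, and put $N=(6d/\gamma)^d$. Fix an integer $r\ge1$ and set $\lambda=\lceil(3N)^{1/r}\rceil$. The following detector answers whether a point belongs to a given class.

**Algorithm 2: Detector for class $i$**

1. Keep a list $I$ of points known to be in the class and a list $O$ of points known to be outside it. Both start empty.
2. For each sublist $S\subseteq O$ with $|S|\le r$, define
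$$V_S=\{w\in\Omega:\ \langle w,x'\rangle\ge0\ \ \forall x'\in I,\quad\langle w,x'\rangle<0\ \ \forall x'\in S\}.$$
3. On input $x$, estimate within a factor 2 the score
$$F(x)=\sum_{S\subseteq O,\ |S|\le r}\lambda^{|S|}\,\mu\{w\in V_S:\langle w,x\rangle<0\}.$$
4. Say "no" if the estimate is at least 1, and "yes" otherwise.
5. If told that "yes" was wrong, append $x$ to $O$. If told that "no" was wrong, append $x$ to $I$.

**Lemma 6.** *As long as all estimates are within a factor 2, we have $|O|\le(K-1)r$ and $|I|\le4\lambda Kr$.*

*Proof.* For $j\ne i$, let
$$C_j=(w_i-w_j)+\left[-\frac{\gamma}{2d},\frac{\gamma}{2d}\right]^d.$$
Then $C_j\subseteq\Omega$ and $\mu(C_j)=1/N$. Every $w\in C_j$ has $\langle w,x\rangle\ge\gamma/4$ on examples of class $i$, and $\langle w,x\rangle\le-\gamma/4$ on examples of class $j$.

Suppose $O$ contains a sublist $S$ of $r$ examples of class $j$. Then $C_j\subseteq V_S$ from that time on. Every later example $x$ of class $j$ has $F(x)\ge\lambda^r/N\ge3$, so the detector says "no". Hence $O$ holds at most $r$ examples from each other class. The detector does not need to know which examples these are.

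For the second bound, consider
$$\Phi=\sum_{S\subseteq O,\ |S|\le r}\lambda^{|S|}\mu(V_S),$$
which starts at 1 and is never negative. When $x$ is appended to $O$ we have $F(x)<2$, and $\Phi$ grows by at most $\lambda F(x)<2\lambda$. When $x$ is appended to $I$ we have $F(x)\ge1/2$, and $\Phi$ drops by exactly $F(x)$. Thus $|I|\le2+4\lambda(K-1)r\le4\lambda Kr$. □

For Line 3 we use the theorem of Dyer, Frieze and Kannan [14]. The volume of a bounded polyhedron given by rational inequalities can be estimated within a factor 2, with failure probability $\delta$, in time polynomial in the input length and $\log(1/\delta)$. Polyhedra of volume zero are recognized first by linear programming.

We combine the detectors by the one-against-all scheme of [3].

**Algorithm 3: One-against-all Biased Winnow**

1. Run one detector for each class. In round $t$, give $x_t$ to all of them.
2. If some detector says "yes", predict its class. If this is wrong, tell that detector.
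3. Otherwise predict $\tilde y_t\sim\mathrm{unif}([K])$. If this is correct, tell detector $\tilde y_t$ that its "no" was wrong.
4. Skip any update that would exceed the bounds of Lemma 6.

**Theorem 7.** *Let $d\ge1$, $K\ge2$ and $r\ge1$. Under Assumption 1, even against an adaptive adversary, Algorithm 3 makes at most*
$$M=O\!\left(K^3r\,(6d/\gamma)^{d/r}\right)$$
*mistakes in expectation. Its time per round is $(eK)^r\cdot\mathrm{poly}(M,d,\log(1/\gamma),\log T)$.*

*For a suitable $r$, the mistake bound is*
$$\mathrm{poly}(K)\cdot2^{O\left(\sqrt{d\log K\log(6d/\gamma)}\right)},$$
*and the time per round has the same bound times $\mathrm{polylog}\,T$. Under Assumption 2 this bound is $2^{O(E)}$.*

*Proof.* A detector has at most $\sum_{l\le r}\binom{Kr}{l}\le(eK)^r$ sublists. Each polyhedron has $O(d+\lambda Kr)$ inequalities, with coefficients of $O(\log(2d/\gamma))$ bits. Give each volume computation failure probability $1/(K^2T^2(eK)^r)$. This yields the time bound, and all computations succeed except with probability $1/(KT)$.

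When they all succeed, Lemma 6 shows that no update is skipped. Each mistake in Line 2 then lengthens a list $O$, so there are at most $K^2r$ of them. Each correct guess in Line 3 lengthens a list $I$, so there are at most $4\lambda K^2r$ of those.

A guess is correct with probability exactly $1/K$. So the expected number of guessing rounds is $K$ times the expected number of correct guesses. Including the failure event, the expected number of mistakes is at most $K^2r+4\lambda K^3r+2$. Since $\lambda\le4N^{1/r}$, this proves the first bound.

Now take $r=\lceil\sqrt{\log N/\log K}\rceil$. Then $N^{1/r}\le2^{\sqrt{\log N\log K}}$ and $(eK)^r\le\mathrm{poly}(K)\,2^{O(\sqrt{\log N\log K})}$. Under Assumption 2, $\log(6d/\gamma)=O(\log(1/\gamma))$ and $\log K\le E$. □

**Discussion.** The idea of biasing the prediction, so that the updates which split the version space are rare, comes from [1]. The potential argument is that of Littlestone's Winnow [12], with implicitly represented weights as in Maass and Warmuth [13]. Patel and Vempala [4] obtained the exponent $E$ for PAC learning of polytopes, by sampling from polytopes like $V_S$ and boosting. Theorem 7 reaches it for adversarial sequences with bandit feedback.

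The kernel algorithm of [3] makes $\min\{2^{\tilde O(K\log^2(1/\gamma))},2^{\tilde O(\sqrt{1/\gamma}\log K)}\}$ mistakes under the normalization $\sum_i\|w_i\|_2^2\le1$. Under Assumption 2 these bounds are weaker than the covering bound $K(1/\gamma)^{O(d)}$. The exponent $E$ is the geometric mean of the covering exponent $d\log(1/\gamma)$ and $\log K$.

## 3 A Lower Bound for Polytopes without Hardness Assumptions

The instance of Section 1 also gives lower bounds for a binary problem. The target is an intersection of at most $K-1$ halfspaces with unit normals. Every example lies in the unit ball, at distance at least $\gamma$ from each bounding hyperplane. For every such target and distribution, the learner must output, with probability $2/3$, a hypothesis of error at most $1/4$. The hypothesis may have any form.

A statistical query learner does not see samples. It submits functions of the labeled example with values in $[-1,1]$, and it receives their expectations up to an additive tolerance.

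**Theorem 8.** *Let $d,K,\gamma$ satisfy Assumption 2.*

1. *Every statistical query learner for this problem, even one with unlimited computation, uses $2^{\Omega(E)}$ queries or some query of tolerance $2^{-\Omega(E)}$.*
2. *Under Assumption 3, every learner needs time $2^{\Omega(E/\log E)}$, counting the time to evaluate its hypothesis.*

*Proof.* Use the distribution of $(x,\beta)$ from the proof of Theorem 1. By Lemma 4, $\beta=0$ exactly when $\langle v_m,x\rangle<0$ for all $m$. Rescaling each $v_m$ to unit length only increases the margin.

For the first claim, view a query as a function $\psi_\beta(a,b)\in[-1,1]$ of $u=(a,b)\in\mathbb Z_q^{n+1}$ and $\beta$. With $\omega=e^{2\pi\mathrm i/q}$, write
$$\psi_\beta(a,b)=\sum_{k,t}\hat\psi_\beta(k,t)\,\omega^{\langle k,a\rangle+tb}.$$
Averaging over $a$ gives
$$\mathbb E_{\mathcal D_s}[\psi\mid\beta]=\sum_{t\in\mathbb Z_q}\hat\psi_\beta(-ts,t)\ \mathbb E_\xi\,\omega^{t(\xi+\beta\lfloor q/2\rfloor)}.$$
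The term $t=0$ is the corresponding expectation in the ideal case, where $u$ is uniform.

Let $\Delta_s$ be the difference between the real and ideal expectations of $\psi$. Since $q$ is prime, the pairs $(-ts,t)$ with $t\ne0$ are distinct as $(s,t)$ varies. Cauchy–Schwarz and Parseval's identity give
$$\mathbb E_s\Delta_s^2\le q^{-n}\cdot q\cdot\mathbb E_\beta\sum_s\sum_{t\ne0}|\hat\psi_\beta(-ts,t)|^2\le q^{1-n}.$$
Put $Z=q^{(n-1)/4}$. Lemma 5 gives $Z=2^{\Omega(E)}$, and Markov's inequality gives $\Pr_s[|\Delta_s|>1/Z]\le Z^{-2}$.

Suppose the learner makes at most $Z$ queries, each of tolerance at least $1/Z$. Let the oracle return the ideal expectation whenever that is a legal answer. Fix the learner's coins and consider its run on the ideal answers. Add to its queries the error function of the resulting hypothesis, which has ideal expectation $1/2$.

For all but a $2/Z$ fraction of keys, each of these functions has $|\Delta_s|\le1/Z$. For such keys the true run is the ideal run, and the error is at least $1/2-1/Z>1/4$. So for some key the learner succeeds with probability at most $2/Z<2/3$.

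For the second claim, run the learner on pairs $(x,\beta)$ built from the challenge samples. Accept if its hypothesis has error at most $3/8$ on 1000 fresh pairs. We accept with probability above $0.6$ on LWE samples and below $0.01$ on uniform samples. Assumption 3 then forces time $2^{\Omega(n)}$. □

**Discussion.** Patel and Vempala [4] learn this class in time $2^{O(E)}\,\mathrm{poly}(K,1/\gamma)$ at constant accuracy. The earlier lower bounds of about $2^{\sqrt d}$ [5, 6, 7] match their exponent except for the factor $\sqrt{\log K\log(1/\gamma)}$. Under Assumption 2, Theorem 8 recovers this entire factor for statistical queries, and all but a factor $\log E$ of it under LWE.

For example, at $K=1/\gamma\ge d^{80}$ the running time is $K^{O(\sqrt d)}$, and the statistical query bound is $K^{\Omega(\sqrt d)}$. The Fourier calculation above is the usual one for parities [16]. The gain comes from Lemma 4.

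## 4 The Cost of Polynomially Many Mistakes

Theorem 7 with $r=d$ gives $O(K^3d^2/\gamma)$ mistakes in time $(eK)^d$ per round, up to polynomial factors. We show that the exponent of the time must be nearly linear in $d$ once $K$ is a large constant. We use a subexponential form of the local pseudorandom generator assumption in [8]; see also [15].

**Assumption 4** (local generators)**.** *For all $c>1$ and $\eta\in(0,1)$ there are $k$ and $P:\{0,1\}^k\to\{0,1\}$ such that the following holds for large $n$. Draw a uniform $s\in\{0,1\}^n$ and $n^c$ independent uniform $k$-tuples of distinct indices. Given the tuples, no randomized, non-uniform algorithm running in time $2^{n^{1-\eta}}$ distinguishes the bits $P(s_{i_1},\dots,s_{i_k})$ from uniform bits with advantage more than $1/4$.*

**Theorem 9.** *Under Assumption 4, for all $\alpha\ge1$ and $\eta\in(0,1)$ there is a constant $K$ with the following property. For all large $d$, with $\gamma=d^{-2}$ and $T\ge d^{2\alpha+1}$, every learner using time at most $2^{d^{1-\eta}}$ per round makes at least $d^\alpha$ mistakes in expectation on some sequence satisfying Assumption 1.*

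*Proof.* Take $k$ and $P$ for the parameters $2\alpha+2$ and $\eta/2$. Let $K=2^k+1$ and $n=\lfloor(d-1)/k\rfloor$. Encode a tuple as
$$x=(\mathbf e_{i_1},\dots,\mathbf e_{i_k},1)/(k+1),$$
padded with zeros to dimension $d$. Class 1 has weight $0$.

As in [8], we use one halfspace for each pattern $m\in P^{-1}(1)$. The class of $m$ has weight $-\mathbf 1[s_i\ne m_j]/d$ on coordinate $i$ of block $j$, and $1/(2d)$ on the constant coordinate. This vector has norm at most 1, and its score is
$$\frac{1/2-\#\{j:s_{i_j}\ne m_j\}}{(k+1)d}.$$
Unused classes have weight $-1$ on the constant coordinate.

The margin is at least $1/(2(k+1)d)\ge d^{-2}$, and $\beta=P(s_{i_1},\dots,s_{i_k})$. Apply Lemma 3 with the largest power of 4 not exceeding $d^{2\alpha+1}$. For large $d$, its test uses at most $n^{2\alpha+2}$ samples and time at most $2^{n^{1-\eta/2}}$. It gives $d^{\alpha+1/2}/80\ge d^\alpha$ expected mistakes. □

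**Discussion.** Theorems 1 and 9 show that, under their assumptions, the trade-off of Theorem 7 is nearly optimal at its balanced point and at its polynomial-mistake end. We have not shown that it is optimal between these two points. We also have not removed the factor $\log E$ from Theorem 1, or determined the exponent when $K$ is much smaller than $1/\gamma$. In particular, our results do not decide whether three classes can be learned with polynomial time and polynomially many mistakes.

## References

[1] *Bandit Multiclass Classification.* Unpublished notes.

[2] S. Kakade, S. Shalev-Shwartz, A. Tewari. Efficient bandit algorithms for online multiclass prediction. ICML, 2008.

[3] A. Beygelzimer, D. Pál, B. Szörényi, D. Thiruvenkatachari, C.-Y. Wei, C. Zhang. Bandit multiclass linear classification: efficient algorithms for the separable case. ICML, 2019.

[4] S. Patel, S. Vempala. Tight bounds for learning polyhedra with a margin. arXiv:2604.14614, 2026.

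[5] A. Klivans, A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. *J. Comput. Syst. Sci.*, 2009.

[6] A. Klivans, A. Sherstov. Unconditional lower bounds for learning intersections of halfspaces. *Machine Learning*, 2007.

[7] S. Tiegel. Improved hardness results for learning intersections of halfspaces. COLT, 2024.

[8] A. Daniely, G. Vardi. From local pseudorandom generators to hardness of learning. COLT, 2021.

[9] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*, 2009.

[10] Z. Brakerski, A. Langlois, C. Peikert, O. Regev, D. Stehlé. Classical hardness of learning with errors. STOC, 2013.

[11] D. Helmbold, N. Littlestone, P. Long. Apple tasting. *Information and Computation*, 2000.

[12] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 1988.

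[13] W. Maass, M. Warmuth. Efficient learning with virtual threshold gates. *Information and Computation*, 1998.

[14] M. Dyer, A. Frieze, R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *J. ACM*, 1991.

[15] B. Applebaum, P. Raykov. Fast pseudorandom functions based on expander graphs. TCC, 2016.

[16] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.
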